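# A dimension-free Gaussian approximation of the predictive deviance of generative models in semi-supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Criteria such as $\mathrm{AIC}_{cond}$ assess a generative classifier through the Fisher information $nJ_\beta$ of a partly labeled sample. Their justification keeps the number $\nu$ of parameters fixed. We show that, locally, this matrix determines the attainable predictive deviance for every $\nu$, even when $\nu$ exceeds $n$. We work on a ball of radius $r$ around a known parameter at which $J_\beta\succeq\kappa I$. We assume that the likelihood ratio satisfies a power series condition, which Gaussian mixtures meet with absolute constants. When $r/\sqrt\kappa$ is small, the sample lies between two Gaussian shift experiments with information $(1\pm O(r/\sqrt\kappa))\,nJ_\beta$. Every rule in one experiment is matched in the next, at all points of the ball simultaneously, up to a factor which for fixed $r$ tends to one exponentially fast. This holds for the predictive deviance and for quadratic losses. We deduce minimax bounds involving the $\mathrm{AIC}_{cond}$ penalty, and an oracle inequality for selection among $M$ linear submodels. If the unlabeled information is nondegenerate, its remainder has order $(\log M)/n$ however few labels there are. The matching rules come from a minimax argument and are not explicit.

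**Key-words:** Generative Models, Gaussian Mixture Models, Predictive Deviance, Model Selection, Local Asymptotic Normality, Less Noisy Order

## 1 Introduction

In many classification problems labels are expensive and unlabeled points are abundant. A generative model can use both, since it describes the joint distribution of the predictors and the label. Two questions follow: how well can a given model predict, and which model should be used?

The classical answers are written with Fisher information matrices. Let $J_c$ and $J$ be the information in a labeled and in an unlabeled point. With a proportion $\beta$ of labels, the information per point is $J_\beta=\beta J_c+(1-\beta)J$. Castelli and Cover [4] used this decomposition to measure the value of unlabeled data. Vandewalle, Biernacki, Celeux and Govaert [22] used it to derive the criterion $\mathrm{AIC}_{cond}$, whose penalty $\nu-\mathrm{tr}(JJ_\beta^{-1})$ counts the predictive parameters of a model.

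These answers are limits for a fixed dimension $\nu$. Model selection matters most when the largest candidate has many parameters, possibly more than there are observations. In high dimension, the semi-supervised risk has been found in particular cases, such as two spherical Gaussian classes [15, 20]. General characterizations of minimax risk are available for convex models, up to polynomial factors [6].

In this paper we prove that the description by $J_\beta$ needs no condition on the dimension. On a small ball of fixed radius, and under a regularity hypothesis satisfied by Gaussian mixtures, a partly labeled sample is as useful for prediction as one Gaussian vector with information $nJ_\beta$, up to a small relative change in $n$. The comparison concerns whole risk functions. It therefore carries minimax bounds, Bayes risks and oracle inequalities from the Gaussian sequence model to any submodel, convex or not. We obtain in this way a selection result whose precision is set by the total sample size rather than by the number of labels.

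Section 2 fixes the framework and reviews the standard approximations. Section 3 states the main theorem and two consequences. Section 4 treats Gaussian models, and Section 5 is a short discussion. The proofs are in the appendices.

## 2 Generative models in semi-supervised classification

### 2.1 Notation and risk

A point is a pair $(X,Z)$ with label $Z\in\{1,\dots,g\}$. The model is a family $P_h$ of joint distributions, where
$$h\in\mathcal B=\{h\in\mathbb R^\nu:|h|\le r\}$$
is the deviation from a known reference parameter. Smaller models are subsets of $\mathcal B$.

The training sample $\mathsf S(n)$ consists of $n$ independent points. Each keeps its label with probability $\beta\in[0,1]$, independently of everything else. We write $n_\ell=\beta n$. The matrices $J$, $J_c$ and $J_\beta$ are computed at $h=0$. We put $\Gamma=J_c-J$ and $|u|_A^2=u'Au$.

The predictive deviance of a predictor $q(z|x)$ is
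$$D(h,q)=\mathbb E_h\log\frac{P_h(Z|X)}{q(Z|X)}.$$
A *rule* maps the data to a predictor, and its *risk* is its expected deviance.

The Gaussian experiment $\mathsf G(t)$ consists of one observation
$$Y\sim\mathcal N\big(h,(tJ_\beta)^{-1}\big).$$
A rule in $\mathsf G(t)$ also returns a predictor, and it is scored with the same loss $D$.

### 2.2 Standard approximations

#### 2.2.1 Local asymptotic normality

For fixed $\nu$ and $r$ of order $n^{-1/2}$, the experiments $\mathsf S(n)$ and $\mathsf G(n)$ are asymptotically equivalent [14]. In growing dimension, the usual normal approximations of likelihoods and posteriors assume $\nu^2=o(n)$ [10, 19]. Asymptotic equivalence for density estimation holds above smoothness $1/2$ and fails at $1/2$ [17, 3]. For smooth functionals, bias reduction reaches dimensions $\nu\le n^a$ with $a<1$ [11].

#### 2.2.2 Selection criteria

$\mathrm{AIC}_{cond}$ estimates the predictive deviance of a true regular model of fixed dimension [22]. Validation on labeled points needs no model. However, without a model, the price of competing with the best of $M$ predictors has order $(\log M)/n_\ell$ [21]. When $\beta$ is small, this can far exceed the risks being compared.

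#### 2.2.3 Comparison of channels

Our main tool is the *less noisy* order of Körner and Marton [12]. Its tensorization [18] and its description by $\chi^2$ divergences [16] are known. So is the infinitesimal analysis of Gaussian channels [8]. Reductions of noisy channels to Gaussian ones with the same Fisher information also appear in low-rank matrix estimation [13]. We reprove what we need of these ideas. The additional step here is to simulate all nonlinear terms of the likelihood at a small cost, and then to remove that cost by a branching argument.

## 3 A dimension-free approximation of the predictive deviance

Let $L_h=dP_h/dP_0$, and let $\|\cdot\|_p$ be the norm of $L^p(P_0)$. Tensors carry their Euclidean norm. We use the following hypothesis.

**(H):** There are $K>0$ and linear maps $A_k:(\mathbb R^\nu)^{\otimes k}\to L^4(P_0)$ such that, for all $h\in\mathcal B$ and all tensors $T$,
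$$L_h=1+\sum_{k\ge1}A_kh^{\otimes k},\qquad \|A_kT\|_4\le K^k|T|,\qquad \big\|(1/L_h-1)_+\big\|_4\le Kr.$$

Section 4 shows that Gaussian mixtures satisfy (H) with an absolute constant $K$.

**Theorem 1** *Assume (H) and $J_\beta\succeq\kappa I$ with $\kappa>0$. Put*
$$\varepsilon=\frac{K^2r}{\sqrt\kappa},\qquad n_\pm=(1\pm2000\,\varepsilon)\,n,\qquad \delta=2\exp(-\varepsilon\kappa r^2n),$$
*and suppose that $\varepsilon\le1/4000$ and $\delta<1$.*

*(i) For every rule in $\mathsf G(n_-)$ with risk $\varrho(h)$, there is a rule in $\mathsf S(n)$ with risk at most $\varrho(h)/(1-\delta)$ for all $h\in\mathcal B$.*

*(ii) For every rule in $\mathsf S(n)$ with risk $\varrho(h)$, there is a rule in $\mathsf G(n_+)$ with risk at most $\varrho(h)/(1-\delta)$ for all $h\in\mathcal B$.*

*Both statements also hold for the estimation, under squared norm loss, of any bounded function of $h$ with values in a separable Hilbert space.*

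The proof is in Appendix A. The numerical constants have not been optimized.

The dimension does not appear in the statement, and the radius need not shrink with $n$. The error is multiplicative, so the theorem remains informative for very small risks. It applies to adaptive rules and to rules designed for sparse or otherwise nonlinear submodels.

If $J\succeq\kappa I$, the theorem holds uniformly in $\beta$. If $J$ is singular but $J_c$ is not, one can take $\kappa=\beta\lambda_{\min}(J_c)$, and $r^2$ must then be small compared with $\beta$.

The theorem also gives the value of unlabeled data. Suppose $\lambda_-J_c\preceq J\preceq\lambda_+J_c$, and apply it a second time with $\beta=1$. Then $\mathsf S(n)$ lies, in the same sense, between two fully labeled samples of sizes $(1\pm O(\varepsilon))\,n\,(\beta+(1-\beta)\lambda_\pm)$, provided these sizes also make $\delta$ small.

It matters that (H) bounds $A_k$ on all tensors, and not only on the tensors $h^{\otimes k}$. Consider observations from $\mathcal N((u+|v|^2,v),I)$ with $v\in\mathbb R^d$. One cannot distinguish $v=0$ from $|v|^2=c\sqrt d/n$ [1]. The quadratic risk for $u$ is therefore at least of order $\min(d/n^2,r^4)$, whereas it is $1/n$ in the Gaussian shift experiment.

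We now return to the penalty of $\mathrm{AIC}_{cond}$. Put
$$p=\mathrm{tr}(\Gamma J_\beta^{-1}),\qquad \tau=\mathrm{tr}(J_\beta^{-1}),\qquad \eta=72K^3r.$$
Since $\beta\Gamma=J_\beta-J$, this penalty is exactly $\beta p=\nu-\mathrm{tr}(JJ_\beta^{-1})$.

**Proposition 1** *Under the assumptions of Theorem 1, the minimax risk $R$ over $\mathcal B$ in $\mathsf S(n)$ satisfies*
$$(1-\delta)\left[\frac{p}{2(n_++10\tau/r^2)}-\frac{\eta\tau}{n_+}\right]\le R\le\frac{p+\eta\tau}{2(1-\delta)\,n_-}.$$

Suppose that $K$ and $\kappa$ are fixed, that $\beta>0$, and that $p/\nu$ stays away from zero. If $r\to0$, $nr^3\to\infty$ and $\nu=o(nr^2)$, then
$$2n_\ell R\sim\nu-\mathrm{tr}(JJ_\beta^{-1}).$$
Such radii exist as soon as $\nu=o(n)$.

For model selection, let $V_1,\dots,V_M$ be affine subspaces of $\mathbb R^\nu$. None of them needs to contain the true $h$. Let $\Pi_m$ be the $J_\beta$-orthogonal projection on $V_m$, so that $\Pi_mY$ is the maximum likelihood fit of model $m$ in the Gaussian experiment. Put
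$$\Lambda=\Gamma+\eta I,\qquad p_m=\mathrm{tr}(\Lambda_mJ_{\beta,m}^{-1}),\qquad \omega=\big\|J_\beta^{-1/2}\Lambda J_\beta^{-1/2}\big\|,$$
where the index $m$ denotes restriction to the directions of $V_m$. Apart from the term in $\eta$, $\beta p_m$ is the $\mathrm{AIC}_{cond}$ penalty of model $m$.

**Proposition 2** *Under the assumptions of Theorem 1, there is a rule in $\mathsf S(n)$ whose risk $\varrho$ satisfies, for all $h\in\mathcal B$ and $\alpha\in(0,1/2]$,*
$$(1-\delta)\,\varrho(h)\le(1+\alpha)\min_{m\le M}\left\{\frac12|\Pi_mh-h|_\Lambda^2+\frac{p_m}{2n_-}\right\}+\frac{64\,\omega\log M}{\alpha\,n_-}.$$

Propositions 1 and 2 are proved in Appendix B. We have $\omega\le2K^2/\kappa$. When $J\succeq\kappa I$, the remainder thus has order $(\log M)/n$ for every $\beta$ and $\nu$. The gain over $(\log M)/n_\ell$ comes from assuming that the large model $\mathcal B$ is true.

## 4 Gaussian models

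### 4.1 Mixture discriminant analysis and class variance matrices

Consider finitely many Gaussian components in $\mathbb R^d$, each attached to a class. Let $(w_c,\mu_c,\Sigma_c)$ be the reference proportions, means and variance matrices. Write nearby parameters as
$$w_c(1+b_c),\qquad \mu_c+\Sigma_c^{1/2}a_c,\qquad \Sigma_c^{1/2}(I+B_c)\Sigma_c^{1/2},$$
with $B_c$ symmetric and $\sum_cw_cb_c=0$. Take $h=(b_c,a_c,B_c)_c$ with
$$|h|^2=\sum_c\big(b_c^2+|a_c|^2+\|B_c\|_F^2\big).$$

**Proposition 3** *There is an absolute constant $K$ such that this model satisfies (H) for all $r\le1/(4K)$, whatever $d$ and the number of components. Moreover:*

*(i) with one component per class, $J_\beta\succeq\frac12\beta(\min_cw_c)I$;*

*(ii) if the reference components have a common variance matrix and distinct means, then $J\succeq\kappa I$, where $\kappa>0$ depends only on the proportions and on the Mahalanobis distances between the means.*

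The proof is in Appendix C. Near the reference point, all the parsimonious variance structures of [5] are subsets of $\mathcal B$, so Theorem 1 covers them. The spherical, diagonal and full structures, common or class-specific, are affine subspaces. They can be used in Proposition 2.

### 4.2 Variable selection

Consider a centered version of the variable selection design of [22]. The label $Z=\pm1$ is uniform, and $X|Z\sim\mathcal N(Z\mu,I_d)$ with $\mu=\mu_0+h$ and $\mu_0\ne0$. This is a linear submodel of the previous one. Here
$$J_c=I,\qquad \Gamma=\mathbb E_0\big[(1-\tanh^2(\mu_0'X))XX'\big].$$
The eigenvalues of $\Gamma$ and $J$ are bounded below by positive constants that depend only on $|\mu_0|$. Hence $\Lambda\preceq(1+O(r))\Gamma$.

Each subset of variables defines an affine subspace $V_m$. Fix $|\mu_0|$ and let $r\to0$ with $nr^3\to\infty$. Proposition 2 then gives a rule whose risk is at most $1+o(1)$ times
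$$\min_m\left\{\frac12|\Pi_mh-h|_\Gamma^2+\frac{\mathrm{tr}(\Gamma_mJ_{\beta,m}^{-1})}{2n}\right\},$$
provided this minimum is large compared with $(\log M)/n$. There is no condition on $d$ or on $\beta$.

## 5 Discussion

Under (H), the matrix $nJ_\beta$ locally summarizes a partly labeled sample for prediction, in any dimension. The choice of loss is important in the proof. The Bayes predictive deviance is a positive mixture of mean square errors, and mean square errors can be compared one observation at a time. We do not claim equivalence in Le Cam's sense, nor a comparison of misclassification rates.

There are two further limitations. The center of the ball is known, and we do not analyze its choice by a preliminary estimate. Also, the rules of Theorem 1 are shown to exist but are not constructed. In particular, Proposition 2 does not say that $\mathrm{AIC}_{cond}$, or a fit obtained by the EM algorithm, attains the bound. Finding a computable criterion that does is the natural next question.

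## A Proof of Theorem 1

In this appendix all priors are finitely supported in $\mathcal B$. For an experiment $\mathsf E$ with data $Y$, a prior $\pi$ and a real function $f$, put
$$\mathrm{mmse}_{\mathsf E}(\pi,f)=\mathbb E\big(f(h)-\mathbb E[f(h)|Y]\big)^2.$$
Write $\mathsf E\succeq\mathsf F$ if $\mathrm{mmse}_{\mathsf E}\le\mathrm{mmse}_{\mathsf F}$ for all $\pi$ and $f$. Write $\mathsf E\otimes\mathsf F$ for two conditionally independent experiments. We use three facts throughout.

- If $\mathsf F$ can be simulated from $\mathsf E$, then $\mathsf E\succeq\mathsf F$.
- If $\mathsf E\succeq\mathsf F$, then $\mathsf E\otimes\mathsf H\succeq\mathsf F\otimes\mathsf H$. Indeed, the inequality applies to the posterior given $\mathsf H$.
- If an experiment is drawn independently of $h$ and the draw is revealed, its mmse is the average over the draw. Random sizes are always understood in this way.

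For a Hilbert-valued map $a$, let $\mathsf G[a](t)$ be the observation of $a(h)$ in white noise of variance $1/t$. Thus $\mathsf G(t)$ is equivalent to $\mathsf G[J_\beta^{1/2}h](t)$.

We need four lemmas.

**Lemma 1** *Let $O$ be any observation whose distribution depends on $h$, and let $\mathsf P(t)$ be a sample of $\mathrm{Poisson}(t)$ copies of $O$. Put $V(\pi,f)=\mathrm{Var}(\mathbb E[f(h)|O])$.*

*(a) If $V(\pi,f)\le|\mathrm{Cov}_\pi(f,a)|^2$ for all $\pi$ and $f$, then $\mathsf P(t)\preceq\mathsf G[a](t)$.*

*(b) If a statistic $T(O)$ has mean $a(h)$ and $\mathbb E_h\langle T,v\rangle^2\le|v|^2$ for all $h$ and $v$, then $\mathsf P(t)\succeq\mathsf G[a](t)$.*

**Proof of Lemma 1.** Fix $f$ and a finite support $\{h_i\}$. As $u\to0$, uniformly over the priors on this support,
$$\begin{aligned}
\mathrm{Var}_\pi f-\mathrm{mmse}_{\mathsf P(u)}&=uV(\pi,f)+O(u^2),\\
\mathrm{Var}_\pi f-\mathrm{mmse}_{\mathsf G[a](u)}&=u\,|\mathrm{Cov}_\pi(f,a)|^2+O(u^{3/2}).
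\end{aligned}$$
The first expansion follows by conditioning on the Poisson size.

For the second, center $f$ and work in the finite-dimensional span of the vectors $a_i=a(h_i)$. With $y$ standard normal, put $\ell_i=\exp(\sqrt u\,a_i'y-u|a_i|^2/2)$. The left side equals
$$\mathbb E\Big[\Big(\sum_i\pi_if_i\ell_i\Big)^2\Big/\sum_i\pi_i\ell_i\Big].$$
Here $\sum_i\pi_if_i\ell_i=\sqrt u\,\mathrm{Cov}_\pi(f,a)'y+O(u)$ in $L^4$. The quantity $1/\sum_i\pi_i\ell_i$ lies between the extreme values of $1/\ell_i$, so it equals $1+O(\sqrt u)$ in $L^2$. This proves the expansion.

Now $\mathsf P(t)$ and $\mathsf G[a](t)$ are each equivalent to a product of $N$ copies of size $t/N$. Exchange the copies one at a time, conditioning on the other $N-1$. Under the hypothesis of (a), replacing a Poisson copy by a Gaussian one increases the mmse by at most $O(N^{-3/2})$. Letting $N\to\infty$ proves (a).

For (b), put $v=\mathrm{Cov}_\pi(f,a)$. Then
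$$|v|^2=\mathrm{Cov}\big(\mathbb E[f|O],\langle T,v\rangle\big)\le\sqrt{V(\pi,f)}\,|v|.$$
So $V\ge|\mathrm{Cov}_\pi(f,a)|^2$, and the same exchange works in the other direction. ∎

The nonlinear terms of the likelihood are linear functions of
$$\phi(h)=\big(h^{\otimes k}/(2r)^k\big)_{k\ge2}.$$
The next lemma bounds the cost of observing them. Let $\zeta$ have distribution $\mathbb P(\zeta=k)=2^{1-k}$ for $k\ge2$. For $x\ge0$, let $S_x$ be the sum of $\mathrm{Poisson}(128\varepsilon x)$ independent copies of $\zeta$.

**Lemma 2** *With $x=\kappa r^2t$,*
$$\mathsf G[\phi](256\,\varepsilon x)\preceq\mathsf G\big(S_x/(\kappa r^2)\big),\qquad \mathbb E\,e^{S_x/4}\le e^{168\varepsilon x}.$$

**Proof of Lemma 2.** A *block* consists of $\zeta$ and of independent vectors $Y_1,\dots,Y_\zeta\sim\mathcal N(h,r^2I)$. Let $T$ be the element of $\bigoplus_{k\ge2}(\mathbb R^\nu)^{\otimes k}$ whose only nonzero component has order $k=\zeta$ and equals
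$$Y_1\otimes\dots\otimes Y_k\big/(\sqrt2\,r^k).$$
Its mean is $\sqrt2\,\phi(h)$. Since $\mathbb E\,Y_iY_i'=hh'+r^2I\preceq2r^2I$,
$$\mathbb E_h\langle T,v\rangle^2\le\sum_k2^{1-k}\,\frac{(2r^2)^k}{2r^{2k}}\,|v_k|^2=|v|^2.$$
By Lemma 1(b), a sample of $\mathrm{Poisson}(128\varepsilon x)$ blocks dominates $\mathsf G[\phi](256\varepsilon x)$.

These blocks contain $S_x$ independent $\mathcal N(h,r^2I)$ vectors. Since $J_\beta\succeq\kappa I$, they can be simulated from $\mathsf G(S_x/(\kappa r^2))$. Finally $\mathbb E\,e^{\zeta/4}<2.31$, which gives the moment bound. ∎

From now on $O$ is one point of the training sample, with or without its label, and $\mathsf P(t)$ refers to this $O$.

Hypothesis (H) is preserved when the observation is replaced by a randomized function of it. Indeed, $L_h$ and $A_kT$ are replaced by conditional expectations under $P_0$, and $y\mapsto(1/y-1)_+$ is convex. The likelihood ratio of $O$ can therefore be written
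$$\ell_h=1+s'h+\mathcal A\phi(h),\tag{1}$$
where $\mathcal A$ is linear, $\mathbb E_0s=0$ and $\mathbb E_0ss'=J_\beta$.

We have $\|s'u\|_4\le K|u|$. Hence $\kappa\le K^2$ and $Kr\le\varepsilon$. Also,
$$\|\mathcal Av\|_4\le\sum_{k\ge2}(2Kr)^k|v|\le\rho|v|,\qquad \rho=8K^2r^2,\qquad \rho^2=64\varepsilon^2\kappa r^2.$$
By convexity, every mixture $Q$ of the functions $\ell_h$ satisfies
$$\|Q-1\|_4\le2Kr,\qquad \|(1/Q-1)_+\|_4\le Kr.\tag{2}$$

**Lemma 3** *For all $t\ge0$, with $x=\kappa r^2t$,*
$$\mathsf P(t)\preceq\mathsf G\big((1+\varepsilon)^2t\big)\otimes\mathsf G[\phi](256\,\varepsilon x),\tag{3}$$
$$\mathsf G(t)\preceq\mathsf P\big((1+4\varepsilon)t\big)\otimes\mathsf G[\phi](256\,\varepsilon x).\tag{4}$$

**Proof of Lemma 3.** Take $\pi$ and a centered $f$. Put $Q=\sum_h\pi(h)\ell_h$, $u=\mathrm{Cov}_\pi(f,h)$ and $v=\mathrm{Cov}_\pi(f,\phi)$. By (1),
$$V(\pi,f)=\mathbb E_0\big[(s'u+\mathcal Av)^2/Q\big].$$
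Hölder's inequality and (2) give
$$\mathbb E_0\frac{(s'u)^2}{Q}\le|u|_{J_\beta}^2+|u|_{J_\beta}\cdot K|u|\cdot Kr\le(1+\varepsilon)|u|_{J_\beta}^2,
\qquad \mathbb E_0\frac{(\mathcal Av)^2}{Q}\le2\rho^2|v|^2.$$
Using $(y+z)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)z^2$, we obtain
$$V(\pi,f)\le(1+\varepsilon)^2|u|_{J_\beta}^2+256\,\varepsilon\kappa r^2|v|^2.$$
Lemma 1(a) now gives (3).

For (4), take $T=J_\beta^{-1/2}s$, whose coordinates are orthonormal under $P_0$. By (1) and Bessel's inequality,
$$\mathbb E_hT=J_\beta^{1/2}h+\mathcal C\phi(h)$$
for a linear map $\mathcal C$ with $\|\mathcal C\|\le\rho$. The same use of Hölder's inequality, now with $\|\ell_h-1\|_4\le2Kr$, gives $\mathbb E_hTT'\preceq(1+2\varepsilon)I$.

Put $t'=(1+\varepsilon)t$. By Lemma 1(b), $\mathsf P((1+2\varepsilon)t')$ dominates the observation of $J_\beta^{1/2}h+\mathcal C\phi(h)$ with noise variance $I/t'$. From $\mathsf G[\phi](\rho^2t'/\varepsilon)$ we obtain an independent observation of $\mathcal C\phi(h)$ with noise variance at most $\varepsilon I/t'$.

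The difference of the two observations is $J_\beta^{1/2}h$ with Gaussian noise of variance at most $I/t$. Since $(1+2\varepsilon)t'\le(1+4\varepsilon)t$ and $\rho^2t'/\varepsilon\le256\varepsilon x$, (4) follows. ∎

**Lemma 4** *Fix a prior $\pi$. The Bayes predictive deviance in an experiment $\mathsf E$ is an integral of quantities $\mathrm{mmse}_{\mathsf E}(\tilde\pi,f)$ against a positive measure that does not depend on $\mathsf E$.*

**Proof of Lemma 4.** Let $Y$ be the data, and let $(X,Z)$ be a new point. Given $h$, these are independent. The Bayes deviance is therefore
$$I(h;Z|X,Y)=I(h;Z|X)-I(Y;Z|X).$$
Let $\pi_0$ and $\pi_1$ be the posteriors of $h$ given $X$ and given $(X,Z)$. Write $\pi_i\mathsf E$ for the corresponding distributions of $Y$. The last display is the expectation, over $(X,Z)$, of
$$\mathrm{KL}(\pi_1\|\pi_0)-\mathrm{KL}(\pi_1\mathsf E\|\pi_0\mathsf E).\tag{5}$$

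For any two densities with $p_1\ll p_0$, Taylor's formula gives
$$\mathrm{KL}(p_1\|p_0)=\int_0^1(1-u)\int\frac{(p_1-p_0)^2}{p_0+u(p_1-p_0)}\,du.\tag{6}$$
Put $\pi_u=\pi_0+u(\pi_1-\pi_0)$ and $f_u=(\pi_1-\pi_0)/\pi_u$. For the two terms of (5), the inner integral in (6) equals $\mathrm{Var}(f_u)$ and $\mathrm{Var}(\mathbb E[f_u|Y])$ respectively, under the prior $\pi_u$. Hence (5) equals
$$\int_0^1(1-u)\,\mathrm{mmse}_{\mathsf E}(\pi_u,f_u)\,du.\qquad∎$$

**Proof of Theorem 1.** We first establish, for all $\pi$ and $f$,
$$(1-\delta)\,\mathrm{mmse}_{\mathsf S(n)}\le\mathrm{mmse}_{\mathsf G(n_-)},\tag{7}$$
$$(1-\delta)\,\mathrm{mmse}_{\mathsf G(n_+)}\le\mathrm{mmse}_{\mathsf S(n)}.\tag{8}$$
Note that $\varepsilon\kappa r^2\le\varepsilon^2$.

*Proof of (7).* By (4) and Lemma 2, a Gaussian experiment is dominated by a Poisson sample together with another Gaussian experiment, which is much smaller on average. We iterate this.

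Let $x_0=\kappa r^2n_-$. Given the past, let $x_{j+1}$ have the distribution of $S_{x_j}$, and put $t_j=x_j/(\kappa r^2)$. By induction, for every $k$,
$$\mathsf G(n_-)\preceq\mathsf P\Big((1+4\varepsilon)\sum_{j<k}t_j\Big)\otimes\mathsf G(t_k).\tag{9}$$

Since $168\varepsilon\le1/8$, Lemma 2 gives
$$\mathbb E\big[e^{(1/8+168\varepsilon)x_{j+1}}\,\big|\,x_j\big]\le e^{168\varepsilon x_j}.$$
Backward induction on $j$ and monotone convergence yield
$$\mathbb E\exp\Big(\frac18\sum_{j\ge1}x_j\Big)\le e^{168\varepsilon x_0}.\tag{10}$$
The $x_j$ with $j\ge1$ are integers, so almost surely they vanish from some index on.

Keep only the event $\{t_k=0\}$ in (9), and let $k\to\infty$. Let $N$ be, given the $t_j$, a Poisson variable with mean $(1+4\varepsilon)\sum_{j\ge0}t_j$. Then
$$\mathrm{mmse}_{\mathsf G(n_-)}\ge\mathbb E\,\mathrm{mmse}_{\mathsf S(N)}\ge\mathbb P(N\le n)\,\mathrm{mmse}_{\mathsf S(n)}.$$

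By (10), $\sum_{j\ge1}t_j\le1400\varepsilon n_-$ outside an event of probability at most $e^{-7\varepsilon x_0}$. In that case the Poisson mean is at most $(1-594\varepsilon)n$, and $N>n$ has probability at most $e^{-\varepsilon^2n}$. Since $n_-\ge n/2$, we get $\mathbb P(N>n)\le\delta$. This proves (7).

*Proof of (8).* Take $t=(1+10\varepsilon)n$ and $x=\kappa r^2t$. By (3) and Lemma 2,
$$\mathsf P(t)\preceq\mathsf G\big((1+\varepsilon)^2t+S_x/(\kappa r^2)\big).$$
We have $S_x\le700\varepsilon x$ with probability at least $1-e^{-7\varepsilon x}$. On this event the size on the right is at most $n_+$. Hence
$$\mathrm{mmse}_{\mathsf P(t)}\ge(1-e^{-7\varepsilon x})\,\mathrm{mmse}_{\mathsf G(n_+)}.\tag{11}$$

It remains to pass to a fixed sample size. A $\mathrm{Poisson}(t)$ variable is below $n$ with probability at most $e^{-49\varepsilon^2n}$, so
$$\mathrm{mmse}_{\mathsf P(t)}\le\mathrm{mmse}_{\mathsf S(n)}+e^{-49\varepsilon^2n}\,\mathrm{Var}_\pi f.$$
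Let $p_h$ be the density of $\mathsf S(n)$, and let $\bar p=\sum_h\pi(h)p_h$. Then
$$\mathrm{mmse}_{\mathsf S(n)}=\frac12\sum_{h,\tilde h}\pi(h)\pi(\tilde h)\big(f(h)-f(\tilde h)\big)^2\int\frac{p_hp_{\tilde h}}{\bar p}.$$
By the Cauchy–Schwarz inequality, the integral is at least $\big(\int\sqrt{p_hp_{\tilde h}}\big)^2$. By (2), $\|\sqrt{\ell_h}-\sqrt{\ell_{\tilde h}}\|_2\le4\varepsilon$. The integral is therefore at least $(1-8\varepsilon^2)^{2n}\ge e^{-17\varepsilon^2n}$.

It follows that $\mathrm{Var}_\pi f\le e^{17\varepsilon^2n}\,\mathrm{mmse}_{\mathsf S(n)}$, and so
$$\mathrm{mmse}_{\mathsf P(t)}\le(1+e^{-32\varepsilon^2n})\,\mathrm{mmse}_{\mathsf S(n)}.$$
Together with (11), this proves (8).

*From Bayes risks to risk functions.* By Lemma 4, inequalities (7) and (8) also hold for Bayes predictive deviances.

Consider (i), and put $\varrho^*=\varrho/(1-\delta)$. Fix $\gamma>0$ and points $h_1,\dots,h_k$ where $\varrho^*$ is finite. Consider the vectors of $\mathbb R^k$ that dominate the risk vector of some rule in $\mathsf S(n)$. They form a nonempty convex set, closed under increasing a coordinate.

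Suppose this set did not contain $(\varrho^*(h_i)+\gamma)_i$. A separating hyperplane would then give a prior $\pi$ whose Bayes deviance in $\mathsf S(n)$ is at least $\sum_i\pi_i\varrho^*(h_i)+\gamma$. This contradicts the deviance form of (7). So some rule has risk at most $\varrho^*(h_i)+\gamma$ at every $h_i$.

A rule is a function of the data and of $x$ with values in the simplex. All the distributions involved are dominated by those at $h=0$, so the rules form a weakly compact convex subset of an $L^2$ space. The risk at $h$ is convex in the rule. It is lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. The finite intersection property gives one rule with risk at most $\varrho^*(h)$ for all $h$.

Statement (ii) follows from (8) in the same way. For squared norm loss, the Bayes risk is a sum of mmse's over coordinates. The argument then applies to estimators with values in a closed ball containing the range of the function. ∎

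## B Proofs of Propositions 1 and 2

We first compare the deviance with a quadratic form. For any probability $\pi$ on $\mathcal B$, let $\bar h$ be its mean, and let $q_\pi$ be the conditional distribution of the label under $\int P_{\tilde h}\,\pi(d\tilde h)$.

**Lemma 5** *For all $h\in\mathcal B$,*
$$\Big|D(h,q_\pi)-\frac12|h-\bar h|_\Gamma^2\Big|\le\frac\eta2\int|h-\tilde h|^2\,\pi(d\tilde h).$$

**Proof of Lemma 5.** Call the last integral $e^2$, with $e\ge0$. The deviance is the Kullback–Leibler divergence between the joint distributions minus that between the marginal distributions. These are the cases $\beta=1$ and $\beta=0$ of (1). It suffices to show that each divergence is within $18K^3re^2$ of $\frac12|h-\bar h|^2_{J_\beta}$.

Since $|h^{\otimes k}-\tilde h^{\otimes k}|\le kr^{k-1}|h-\tilde h|$ and $\sum_{k\ge2}k^24^{-k}\le1$, the map $\phi$ is $1/r$-Lipschitz. Hence
$$\Delta=\ell_h-\int\ell_{\tilde h}\,\pi(d\tilde h)=s'(h-\bar h)+\Delta_2,$$
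where
$$\|s'(h-\bar h)\|_4\le Ke,\qquad \|\Delta_2\|_4\le8K^2re\le Ke.$$
It follows that
$$\big|\,\|\Delta\|_2^2-|h-\bar h|_{J_\beta}^2\big|\le24K^3re^2.$$
By (2), every mixture $Q$ satisfies $\|1/Q-1\|_2\le3Kr$, so
$$\big|\mathbb E_0[\Delta^2/Q]-\|\Delta\|_2^2\big|\le12K^3re^2.$$
Formula (6) completes the proof. ∎

Lemma 5 has the following consequence. Given an estimator $\hat h$, project it on $\mathcal B$ for the norm $|\cdot|_\Lambda$, and use the corresponding conditional distribution as predictor. Its deviance is at most
$$\tfrac12|\hat h-h|_\Lambda^2.\tag{12}$$

**Proof of Proposition 1.** For the upper bound, apply (12) to $\hat h=Y$ in $\mathsf G(n_-)$ and use Theorem 1(i).

For the lower bound, let $\lambda_i$ be the eigenvalues of $J_\beta$, and put $l_i^2=r^2/(\tau\lambda_i)$. In an eigenbasis, take the product of the squared cosine priors on the intervals $[-l_i,l_i]$. This prior is supported in $\mathcal B$, and its Fisher information is at most $(10\tau/r^2)J_\beta$.

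Let $\bar C$ be the mean posterior variance matrix in $\mathsf G(n_+)$. The van Trees inequality [7] states that $\bar C$ is at least the inverse of the sum of the informations of the data and of the prior. Comparison with the estimator $Y$ gives an upper bound. Thus
$$\frac{J_\beta^{-1}}{n_++10\tau/r^2}\preceq\bar C\preceq\frac{J_\beta^{-1}}{n_+}.$$
By Lemma 5, applied to the posterior, the Bayes deviance is at least $\frac12\mathrm{tr}(\Gamma\bar C)-\eta\,\mathrm{tr}\,\bar C$. Theorem 1(ii) concludes the proof. ∎

**Proof of Proposition 2.** We work in $\mathsf G(n_-)$ and use the standard analysis of Mallows' criterion (see [2]). Let $\hat m$ minimize
$$\mathrm{Crit}(m)=|\Pi_mY-Y|_\Lambda^2+2p_m/n_-.$$
Change coordinates so that $Y=h+\xi$ with $\xi$ standard normal. The form $\Lambda$ then has norm $\sigma=\omega/n_-$, and the linear part $\Pi_m^0$ of $\Pi_m$ is an orthogonal projection. Put
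$$E_m=|\Pi_mY-h|_\Lambda^2,\qquad W_m=(\Pi_mY-h)'\Lambda\xi-p_m/n_-,$$
$$R_m=\mathbb EE_m=|\Pi_mh-h|_\Lambda^2+p_m/n_-.$$
Then $\mathrm{Crit}(m)=E_m-2W_m+|\xi|_\Lambda^2$.

Each of the variables $U_m=W_m$ and $U_m=R_m-E_m$ has the form $c'\xi+\xi'C\xi-\mathrm{tr}\,C$, with $C$ symmetric and
$$\|C\|\le\sigma,\qquad |c|^2+\|C\|_F^2\le4\sigma R_m.$$
This follows from $\Lambda^2\preceq\sigma\Lambda$ and $\mathrm{tr}(\Lambda\Pi_m^0)=p_m/n_-$. Diagonalizing $C$ gives
$$\log\mathbb E\,e^{uU_m}\le8u^2\sigma R_m\qquad\text{for }0\le u\le1/(4\sigma).$$
Take $a=\alpha/4$ and $u=a/(8\sigma)$. Then
$$\mathbb E\max_m(U_m-aR_m)\le b,\qquad b=8\sigma(\log M)/a.$$
For every $m$, we therefore have
$$\mathbb EE_{\hat m}\le R_m+2a\,\mathbb ER_{\hat m}+2b,\qquad (1-a)\,\mathbb ER_{\hat m}\le\mathbb EE_{\hat m}+b.$$
Since $a\le1/8$, these inequalities give $\mathbb EE_{\hat m}\le(1+4a)R_m+4b$. Apply (12) to $\hat h=\Pi_{\hat m}Y$, and then Theorem 1(i). The rule does not depend on $\alpha$. ∎

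## C Proof of Proposition 3

Since (H) passes to functions of the observation, we may suppose that the component $c$ is observed. It then suffices to prove the bounds conditionally on $c$.

Put $y=\Sigma_c^{-1/2}(x-\mu_c)$, which is standard normal under $P_0$, and drop the index $c$. We use Gaussian hypercontractivity [9]: a polynomial $F$ of degree at most $j$ satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$.

*The power series.* Let $\mathcal U$ be the linear map sending each monomial $t^\alpha$ to the Hermite polynomial $He_\alpha(y)$. For a tensor $T$ of order $j$,
$$\|\mathcal U\langle T,t^{\otimes j}\rangle\|_2\le\sqrt{j!}\,|T|.$$
Under $\mathcal N(a,I+B)$, the mean of $e^{t'y-|t|^2/2}$ is $e^{a't+t'Bt/2}$. Identifying Hermite coefficients gives
$$L_h=(1+b)\sum_{k\ge0}\frac1{k!}\,\mathcal U\big\langle(a,B)^{\otimes k},\psi(t)^{\otimes k}\big\rangle,\qquad \psi(t)=(t,\,tt'/2).$$

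For any tensor $T$ of order $k$, the polynomial $\langle T,\psi(t)^{\otimes k}\rangle$ is a sum of $2^k$ homogeneous terms. Each has degree at most $2k$ and a coefficient tensor of norm at most $|T|$. Hence
$$\Big\|\frac1{k!}\,\mathcal U\langle T,\psi^{\otimes k}\rangle\Big\|_4\le3^k\,2^k\,\frac{\sqrt{(2k)!}}{k!}\,|T|\le12^k|T|.$$
Taking the factor $1+b$ into account, $A_k$ has norm at most $12^k+12^{k-1}\le13^k$.

*The inverse moment.* Suppose $|h|\le1/2$. The function $\log L_h$ is a polynomial of degree at most two in $y$. Its mean is
$$\log(1+b)-\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(a,I+B)\big)=O(|h|),$$
and its variance is
$$\tfrac12\|I-(I+B)^{-1}\|_F^2+|(I+B)^{-1}a|^2=O(|h|^2),$$
with absolute constants. By hypercontractivity, $\|\log L_h\|_q\le Cq|h|$ for $q\ge2$. Consequently, when $|h|\le1/(8eC)$,
$$\|1/L_h-1\|_4\le\sum_{j\ge1}\frac{(4jC|h|)^j}{j!}\le8eC|h|.$$
Thus (H) holds with $K=\max(13,8eC)$.

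*The information bounds.* When the component is observed, the information is
$$\mathcal I(h)=\sum_cw_c\big(b_c^2+|a_c|^2+\tfrac12\|B_c\|_F^2\big)\ge\tfrac12(\min_cw_c)|h|^2.$$
This gives (i).

For (ii), take the common variance matrix to be $I$ and one of the means to be $0$. Split $x=(x_\parallel,x_\perp)$ along the span of the means. The marginal score in the direction $h$ is
$$\sum_cP_0(c|x_\parallel)\,F_c(x),$$
where $F_c$, the score within component $c$, is a polynomial of degree at most two.

Expand each $F_c$ in orthonormal Hermite polynomials of $x_\perp$, with coefficients $F_{c,\alpha}(x_\parallel)$. The vector $x_\perp$ is independent of $(x_\parallel,c)$, so
$$|h|_J^2=\sum_\alpha\mathbb E_0\Big(\sum_cP_0(c|x_\parallel)F_{c,\alpha}\Big)^2,\qquad
\mathcal I(h)=\sum_\alpha\sum_cw_c\,\mathbb E_0\big[F_{c,\alpha}^2\,\big|\,c\big].$$
The summands indexed by $\alpha$ are two quadratic forms on the tuples of polynomials of degree at most two in $x_\parallel$. This space is finite-dimensional, and the two forms depend only on the proportions and on the distances between the means.

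The first form is positive definite, because $\sum_ce^{\mu_c'x}F_c(x)\equiv0$ with distinct $\mu_c$ forces every polynomial $F_c$ to vanish. It is therefore at least a positive multiple of the second. This proves (ii). ∎

## References

[1] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

[2] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

[3] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 1998.

[4] V. Castelli and T. M. Cover. The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*, 42, 1996.

[5] G. Celeux and G. Govaert. Gaussian parsimonious clustering models. *Pattern Recognition*, 28, 1995.

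[6] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[8] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] A. Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv preprint, 2023.

[11] V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics*, 50, 2022.

[12] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland, 1977.

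[13] F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.

[14] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[15] M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

[16] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

[17] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 1996.

[18] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[19] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16, 1988.

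[20] A. Ţifrea, G. Yüce, A. Sanyal, and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557, 2023.

[21] A. B. Tsybakov. Optimal rates of aggregation. *Conference on Learning Theory*, 2003.

[22] V. Vandewalle, C. Biernacki, G. Celeux, and G. Govaert. A predictive deviance criterion for selecting a generative model in semi-supervised classification. INRIA Research Report 7377, 2010.
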